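# On the Values of the Exactness Threshold of the Parametrized Motzkin-Straus Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardoso and Luz embedded the Motzkin-Straus program in a family of quadratic programs $(P_G(\tau))$, whose optimal value equals the stability number of $G$ precisely when $\tau$ does not exceed a threshold $\tau^*(G)$. We ask which real numbers occur as thresholds. Every threshold is shown to be a totally real algebraic number which exceeds its other conjugates. Conversely, every such number greater than $1+\sqrt{2+\sqrt5}=3.058\ldots$ is the threshold of a perfect graph. A recent preprint on Laplacian limit points allows this constant to be lowered to $2.652\ldots$, and it cannot be lowered below $2.0198\ldots$. The thresholds smaller than the golden ratio are also determined. As a by-product, a question of Cardoso and Luz is answered in the negative.

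**Keywords:** Stability number (05C69); Graph eigenvalues (05C50); Quadratic programming (90C20).

## 1. Introduction

All graphs considered here are finite and simple. The adjacency matrix of a graph $G$ is $A_G$, its least eigenvalue is $\lambda_{min}(A_G)$, the neighborhood of a vertex $v$ is $N_G(v)$ and the stability number is $\alpha(G)$. We write $\bar G$ for the complement, $L(G)$ for the line graph, and $K_n$, $P_n$, $C_n$ for the complete graph, the path and the cycle on $n$ vertices. The join of two graphs is obtained from their disjoint union by adding all edges between them. Line graphs of bipartite graphs, complements of forests and split graphs are perfect, and perfection is preserved by disjoint unions and joins. The symbols $\hat e$, $\hat e_k$, $I$ and $J$ stand for the all ones vector, the $k$-th unit vector, the identity matrix and the all ones matrix.

The conjugates of an algebraic number are the roots of its minimal polynomial over $\mathbb Q$. We call a real algebraic number $t$ *dominant* if all its conjugates are real and $t$ is the largest of them. They are then denoted by $t=t_1>t_2>\dots>t_d$. For instance, the rational numbers and $5+\sqrt2$ are dominant, while $5-\sqrt2$ and $\sqrt[3]{30}$ are not.

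For $\tau>0$, consider the program studied in (Cardoso and Luz, 2001),
$$(P_G(\tau))\qquad \upsilon_G(\tau)=\max\{2\hat e^Tx-x^T(\tfrac1\tau A_G+I)x:\ x\ge0\}.$$
It is shown there that its optimal solutions lie in the unit cube (so $\upsilon_G$ is continuous), that $\upsilon_G$ is nondecreasing and at least $\alpha(G)$, and that
$$\frac1{\upsilon_G(\tau)}=\min\{y^T(\tfrac1\tau A_G+I)y:\ \hat e^Ty=1,\ y\ge0\}.\tag{1}$$
The theorem of (Motzkin and Straus, 1965) says that $\upsilon_G(1)=\alpha(G)$, and $\tau=-\lambda_{min}(A_G)$ gives the convex bound of (Luz, 1995). If $G$ has an edge, then $x=\hat e$ shows that $\upsilon_G(\tau)>\alpha(G)$ for large $\tau$. Hence
$$\tau^*(G)=\max\{\tau:\ \upsilon_G(\tau)=\alpha(G)\}$$
is well defined and at least 1. We call it the *exactness threshold* of $G$, or simply its threshold.

This number appears in (Cardoso and Luz, 2001) as the parameter below which the program has no spurious optimal solutions. Let $\kappa(G)$ be the minimum of $|N_G(v)\cap S|$ over all maximum stable sets $S$ and all $v\notin S$. Their results give $\tau^*(G)\le\kappa(G)$, with equality if $\kappa(G)\ge-\lambda_{min}(A_G)$. Thus the graphs with convex-QP stability number, surveyed in (Cardoso, 2018), have integer thresholds. The last open problem of Cardoso and Luz amounts to asking whether $\tau^*(G)=\kappa(G)$ for every graph with an edge.

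Here we ask which real numbers are thresholds, a question which does not seem to have been raised. We prove that every threshold is dominant, and that every dominant number greater than $1+\sqrt{2+\sqrt5}$ is a threshold. The results closest in spirit are the theorem of (Estes, 1992), that every totally real algebraic integer is a graph eigenvalue, and its version for trees in (Salez, 2015). We do not use them. A threshold need not be an algebraic integer, and its realization has to respect the sign constraints and the global optimality in $(P_G(\tau))$.

Section 2 derives the necessary conditions. Section 3 gives a general construction, which solves the problem of Cardoso and Luz and determines the thresholds below the golden ratio. Section 4 proves the realization theorem. Section 5 describes what is left open.

## 2. Arithmetic Properties of the Exactness Threshold

To a graph $H$ we assign the rational function
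$$W_H(z)=z\,\hat e^T(zI+A_H)^{-1}\hat e=\sum_i\frac{w_i\,z}{z+\mu_i}\ \in\mathbb Q(z).\tag{2}$$
Here the $\mu_i$ are the *main* eigenvalues of $H$, those whose eigenspace is not orthogonal to $\hat e$, and $w_i>0$ is the squared norm of the projection of $\hat e$ on that eigenspace. Up to a change of variable, $W_H$ is the walk generating function of $H$ (Cvetković et al, 1980).

We say that $H$ is *$\tau$-full* if $\tau I+A_H$ is positive definite and all components of $(\tau I+A_H)^{-1}\hat e$ are positive. In that case $\tau(\tau I+A_H)^{-1}\hat e$ is the unique optimal solution of $(P_H(\tau))$, and $\upsilon_H(\tau)=W_H(\tau)$. A graph is $\tau$-full if and only if its components are, and $W_H$ is additive over components.

The first result is the usual minimal support argument, which goes back to Motzkin and Straus.

THEOREM 2.1. *For every $\tau>0$, every graph $G$ has a $\tau$-full induced subgraph $H$ such that $\upsilon_G(\tau)=W_H(\tau)$.*

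Proof. Take an optimal solution with minimal support, let $H$ be the subgraph induced by this support and let $x$ be the restriction of the solution to $H$. Since $x$ is an interior maximizer for $(P_H(\tau))$, we have $(\tau I+A_H)x=\tau\hat e$, and $\tau I+A_H$ is positive semidefinite. If $y\neq0$ were in its kernel, the objective function would be constant on the line $x+\mathbb Ry$. This line contains a nonnegative point with smaller support, a contradiction. ■

We shall repeatedly use the fact that a function in $\mathbb Q(z)$ has a zero (a pole) at an algebraic number if and only if it has a zero (a pole) at each of its conjugates.

THEOREM 2.2. *Let $G$ be a graph with at least one edge. Then $t=\tau^*(G)$ is dominant. Furthermore, $G$ has an induced subgraph $H$ such that*

*a) $H$ is $\tau$-full for a sequence of values of $\tau$ decreasing to $t$;*

*b) strictly between any two of the numbers $0,-t_2,\dots,-t_d$ there is a main eigenvalue of $H$.*

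Proof. There are finitely many induced subgraphs. So theorem 2.1 gives a single $H$, and numbers $\tau_k>t$ decreasing to $t$, such that $H$ is $\tau_k$-full and $W_H(\tau_k)=\upsilon_G(\tau_k)$. These values exceed $\alpha(G)$ and converge to it. At $z=\tau_k$ the terms of (2) are positive and bounded. Therefore $\mu_i>-t$ for all $i$, and $W_H(t)=\alpha(G)$.

Thus $t$ is a zero of the nonzero function $W_H-\alpha(G)\in\mathbb Q(z)$. It is therefore algebraic, and its conjugates are also zeros. From (2),
$$z\,(W_H(z)-\alpha(G))=(z-t)\Psi(z),\qquad \Psi(z)=\sum_{\mu_i\ne0}\frac{w_i}{t+\mu_i}\Big(\mu_i-\frac{\mu_i^2}{z+\mu_i}\Big),$$
where the sum is nonempty because $W_H$ is not constant. The function $\Psi$ vanishes at $0$ and at every conjugate of $t$ other than $t$.

The imaginary part of $\Psi(z)$ has the same sign as that of $z$, so all zeros of $\Psi$ are real. Moreover, $\Psi$ is strictly increasing on each real interval without poles. Hence any two zeros are separated by a pole $-\mu_i$, which proves b). Finally, $\Psi$ has no pole in $[t,+\infty[$ and $\Psi(\tau_k)>0$ for all $k$. So $\Psi$ has no zero greater than $t$. ■

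Not every dominant number greater than 1 is a threshold. Let $\lambda^*=\beta^{1/2}+\beta^{-1/2}=2.0198\ldots$, where $\beta$ is the real root of $x^3=x+1$. It is proved in (Jiang and Polyanskii, 2021) that, for $2\le b<\lambda^*$, only finitely many connected graphs have least eigenvalue in $[-b,-2[$.

COROLLARY 2.1. *The dominant numbers which are not thresholds are dense in $]2,\lambda^*[$.*

Proof. Let $2<a<b<\lambda^*$. By the quoted result, there is a nonempty open interval $U\subset\,]2,a[$ such that no graph with least eigenvalue at least $-b$ has an eigenvalue in $-U$. The three embeddings of a totally real cubic field map it onto a dense subset of $\mathbb R^3$. So there is a cubic number $t\in\,]a,b[$ whose other two conjugates lie in $U$. If $t$ were a threshold, the graph $H$ of theorem 2.2 would have $\lambda_{min}(A_H)\ge-t$ and an eigenvalue in $-U$, which is impossible. ■

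## 3. Construction of Graphs with a Prescribed Threshold

THEOREM 3.1. *Let $H_1,\dots,H_m$ be $t$-full graphs, each with at least one edge. Suppose that $\sum_i r_iW_{H_i}(t)$ is rational for some positive rational numbers $r_i$. Then $t=\tau^*(G)$ for a graph $G$ with a unique maximum stable set. The graph $G$ is perfect if all the $H_i$ are.*

Proof. Multiplying the $r_i$ by a suitable integer, we obtain a disjoint union $H$ of copies of the $H_i$ for which $a=W_H(t)=\upsilon_H(t)$ is an integer and $a\ge t$. The unique optimal solution $x$ of $(P_H(t))$ is positive and $H$ has an edge. Therefore $x^TA_Hx>0$ and $\alpha(H)<a$.

Let $G$ be the join of $H$ with a stable set $S$ of $a$ new vertices. Then $S$ is the only maximum stable set of $G$. If $y$ is feasible in (1) and $\sigma=\sum_{v\in S}y_v$, then applying (1) to $H$ and to $S$ gives
$$y^T(\tfrac1tA_G+I)y\ \ge\ \frac{\sigma^2}{a}+\frac{(1-\sigma)^2}{a}+\frac{2\sigma(1-\sigma)}{t}\ \ge\ \frac1a .$$
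Hence $\upsilon_G(t)=a=\alpha(G)$. For $\tau>t$, the vector $x$ extended by zeros has objective value $a+(\frac1t-\frac1\tau)x^TA_Hx>a$. Thus $\tau^*(G)=t$. The last assertion follows from the construction. ■

For $t>1$ every complete graph is $t$-full, and
$$W_{K_{k+1}}(z)=\frac{(k+1)z}{z+k}.\tag{3}$$
For example, $H=K_2\cup K_3$ has $W_H(t)=3$ at $t=(1+\sqrt{13})/2$. Its join $G$ with a stable set of three vertices has order 8 and satisfies
$$\tau^*(G)=\frac{1+\sqrt{13}}2<3=\kappa(G).$$
This answers the question of Cardoso and Luz in the negative.

Complete graphs already suffice to obtain all the small thresholds.

THEOREM 3.2. *Let $t>1$ be dominant. If its other conjugates are less than $-1$ and have pairwise distinct integer parts, then $t$ is the threshold of a perfect graph with a unique maximum stable set. In particular, this holds for every rational $t>1$. When $t<(1+\sqrt5)/2$, the condition is also necessary for $t$ to be a threshold.*

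Proof. Under the condition there are integers $k_i$ with
$$0<k_1<-t_2<k_2<\dots<-t_d<k_d.$$
Let $P$ be the monic minimal polynomial of $t$. Expanding $P(z)/(z\prod_i(z+k_i))$ in partial fractions gives, for some $r_0\in\mathbb Q$,
$$\frac{P(z)}{\prod_i(z+k_i)}=-r_0+\sum_{i=1}^d\frac{r_i\,z}{z+k_i},\qquad r_i=\frac{\prod_l(-k_i-t_l)}{-k_i\prod_{l\ne i}(k_l-k_i)}\in\mathbb Q .$$
The numerator and the denominator of $r_i$ both have exactly $i$ negative factors, so $r_i>0$. Setting $z=t$ and using (3), we may apply theorem 3.1.

Conversely, let $t<(1+\sqrt5)/2$ be a threshold. The graph $H$ of theorem 2.2 is $\tau$-full for some $\tau\in\,]1,(1+\sqrt5)/2[$. The least eigenvalues of $P_4$ and $C_4$ are $-(1+\sqrt5)/2$ and $-2$, so by interlacing neither is an induced subgraph of $H$.

Let $v$ be a vertex of maximum degree in a component $C$ of $H$. It is well known that $v$ is then adjacent to all other vertices of $C$. Indeed, given an induced path $vuw$, maximality provides a neighbor $v'\ne u$ of $v$ which is not adjacent to $u$, and $v',v,u,w$ induce $P_4$ or $C_4$.

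If $x$ is the optimal solution of $(P_C(\tau))$, row $v$ of the system $(\tau I+A_C)x=\tau\hat e$ reads $(\tau-1)x_v+\upsilon_C(\tau)=\tau$. Hence $\alpha(C)<\tau<2$ and $C$ is complete. The main eigenvalues of $H$ are therefore nonnegative integers, and the condition follows from theorem 2.2-b). ■

Thus $\sqrt2$ is a threshold, whereas the dominant number $(1+\sqrt3)/2$ is not.

For general $t$, the exact relation required by theorem 3.1 can be replaced by inequalities. Let $t>1$ be an irrational dominant number, and let $\mathcal F_t$ be the class of perfect $t$-full graphs with at least one edge. For $H\in\mathcal F_t$ and $c\in\mathbb R^d$ set
$$\Lambda_c(H)=\sum_{i=1}^dc_iW_H(t_i).$$
A conjugate $t_j$, with $j\ge2$, will be called *adjustable* if, whenever $\sum_ic_i=0$ and $c_j\ne0$, there is $H\in\mathcal F_t$ with $\Lambda_c(H)<0$.

THEOREM 3.3. *If $t_2,\dots,t_d$ are all adjustable, then $t$ is the threshold of a perfect graph with a unique maximum stable set.*

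Proof. For $H\in\mathcal F_t$ write $W_H(t)=\sum_{k=0}^{d-1}a_k(H)t^k$ with rational coefficients, and let $a(H)=(a_1(H),\dots,a_{d-1}(H))$. The same expansion holds with any $t_i$ in place of $t$.

Suppose that $0$ is not in the convex hull of the vectors $a(H)$. Then some nonzero $u\in\mathbb R^{d-1}$ satisfies $u^Ta(H)\ge0$ for all $H\in\mathcal F_t$. Let $c$ solve the Vandermonde system
$$\sum_ic_i=0,\qquad\sum_ic_it_i^k=u_k\quad(1\le k\le d-1).$$
Then $c_j\ne0$ for some $j\ge2$, and $\Lambda_c(H)=u^Ta(H)\ge0$ throughout $\mathcal F_t$. This contradicts the hypothesis.

Hence $0$ is a convex combination of finitely many vectors $a(H)$. As these vectors are rational, the coefficients can be chosen rational. The corresponding combination of the numbers $W_H(t)$ is rational, and theorem 3.1 applies. ■

## 4. Realization of Dominant Numbers as Thresholds

In the next two theorems, $t>2$ is an irrational dominant number and $s=t_j$ is one of its other conjugates. We construct $t$-full graphs $H$ for which $W_H$ has a pole very close to $s$, on a prescribed side, while the values at the remaining conjugates stay under control.

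For $s<2$ we use line graphs with many long arms. The exact length of an arm has an exponentially small effect on its root at $z=t$, which keeps the solution positive. At $z=s$ this effect does not decay.

THEOREM 4.1. *If $s<2$, then $s$ is adjustable.*

Proof. Fix $c$ with $c_j\neq0$. For an integer $p\ge2$ let $\xi=\xi(z)=2+(z-2)/p$. Take $p$ so large that $\xi(t_i)>-2$ for all $i$ and the numbers $(t_i-1)\xi(t_i)$ are pairwise distinct.

*Step 1: paths.* Let $T_\ell=\xi I+A_{P_\ell}$ and $\Delta_\ell=\det T_\ell$, with $\Delta_0=1$ and $\Delta_{-1}=0$. Define
$$\gamma_\ell=\hat e_1^TT_\ell^{-1}\hat e_1,\qquad\beta_\ell=\hat e_1^TT_\ell^{-1}\hat e,\qquad\sigma_\ell=\hat e^TT_\ell^{-1}\hat e,$$
all three being zero for $\ell=0$. Cramer's rule and the identity $T_\ell\hat e=(\xi+2)\hat e-\hat e_1-\hat e_\ell$ give, for $\ell\ge0$,
$$\gamma_\ell=\frac{\Delta_{\ell-1}}{\Delta_\ell},\qquad\beta_\ell=\frac1{\xi+2}\Big(1+\frac{\Delta_{\ell-1}-(-1)^\ell}{\Delta_\ell}\Big),\qquad\sigma_\ell=\frac{\ell+2\beta_\ell}{\xi+2}.\tag{4}$$
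Put $D_\ell=z-1-\gamma_\ell$ and $b_\ell=1-\beta_\ell$. There are two kinds of conjugates.

- If $t_i>2$, write $\xi(t_i)=\rho+\rho^{-1}$ with $\rho>1$. Then $\Delta_\ell(t_i)=(\rho^{\ell+1}-\rho^{-\ell-1})/(\rho-\rho^{-1})$. By (4), $D_\ell(t_i)>0$ for all $\ell$. Moreover, $D_\ell(t_i)$ and $b_\ell(t_i)$ converge exponentially fast to the positive limits $t_i-1-\rho^{-1}$ and $\rho/(1+\rho)$. This case includes $t$, so no $\Delta_\ell$ or $D_\ell$, with $\ell\ge0$, vanishes at any conjugate.

- If $t_i<2$, write $\xi(t_i)=2\cos\theta_i$ with $0<\theta_i<\pi$. Then $\Delta_\ell(t_i)=\sin((\ell+1)\theta_i)/\sin\theta_i$. Since this is nonzero for all $\ell\ge0$, the number $\theta_i/\pi$ is irrational. Hence $\gamma_\ell(t_i)=\cos\theta_i-\sin\theta_i\cot((\ell+1)\theta_i)$ is unbounded above and below.

*Step 2: the graphs.* An *arm* of length $\ell$ consists of stable sets $X_0,\dots,X_\ell$ of $p$ vertices each, with all edges between consecutive sets. Take several disjoint arms, and join a new vertex $o$ to every vertex of the set $X_0$ of every arm. The resulting graph is bipartite. Its line graph $H$ is therefore perfect, and $tI+A_H$ is positive definite because $\lambda_{min}(A_H)\ge-2$.

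We solve $(zI+A_H)x=\hat e$. In each arm, give the value $y_0$ to the edges at $o$, and the value $y_k/p$ to the edges between $X_{k-1}$ and $X_k$. Let $h=p\sum y_0$, the sum being over all arms. With $y_{\ell+1}=0$, the equations of an arm become
$$(z-1)y_0+y_1=1-h,\qquad y_{k-1}+\xi y_k+y_{k+1}=1\quad(1\le k\le\ell).\tag{5}$$
The second group gives $y_1=\beta_\ell-\gamma_\ell y_0$ and $\sum_{k=0}^\ell y_k=\sigma_\ell+b_\ell y_0$. With sums again over all arms, set
$$g=p\sum\frac1{D_\ell},\qquad u=p\sum\frac{b_\ell}{D_\ell}.$$
We obtain
$$y_0=\frac{b_\ell-h}{D_\ell},\qquad h=\frac u{1+g},\tag{6}$$
$$W_H(z)=pz\sum\Big(\sigma_\ell+\frac{b_\ell^2}{D_\ell}\Big)-\frac{z\,u^2}{1+g}.\tag{7}$$
No denominator vanishes at $t$, so (7) holds at every $t_i$.

*Step 3: the choice of the arms.* Let $\ell_1=0$ and $\ell_2=1$. By step 1 we can choose $\ell_3\ge2$ such that $D_{\ell_3}(s)$ and $D_0(s)$ have opposite signs. Consider the linear forms on $\mathbb R^3$
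$$g_i(m)=p\sum_{k=1}^3\frac{m_k}{D_{\ell_k}(t_i)}\quad(1\le i\le d),\qquad u_j(m)=p\sum_{k=1}^3\frac{m_k\,b_{\ell_k}(s)}{D_{\ell_k}(s)}.$$
The plane $g_j=0$ meets the open positive orthant. The ratio of the first two coefficients of $g_i$ is $1-1/((t_i-1)\xi(t_i))$, so $g_i$ is not a multiple of $g_j$ when $i\ne j$. Neither is $u_j$, because $b_0=1\ne1-1/\xi=b_1$. Consequently there is a positive vector $\bar m$ such that
$$g_j(\bar m)=0,\qquad u_j(\bar m)\ne0,\qquad g_i(\bar m)\ne0\quad(i\ne j).\tag{8}$$

By Dirichlet's theorem on simultaneous approximation, there is a sequence of even integers $N\to\infty$ along which $N\theta_i\to0$ modulo $2\pi$ for all $t_i<2$. All limits below are taken along this sequence. By (4), for these conjugates,
$$D_{N+\ell_k}(t_i)\to D_{\ell_k}(t_i),\qquad b_{N+\ell_k}(t_i)\to b_{\ell_k}(t_i).$$

Let $H_N$ be the graph with $m_k$ arms of length $N+\ell_k$, for $k=1,2,3$. We take $m_1=\lfloor N^2\bar m_1\rfloor$ and $m_2=\lfloor N^2\bar m_2\rfloor$. Then $1+g(s)$ is an affine function of $m_3$ whose slope has a finite nonzero limit. By (8), its zero is $N^2(\bar m_3+o(1))$. Choose the integer $m_3$ at distance at most 1 from this zero, so that $1+g(s)$ is nonzero and has the sign of $c_js$. In particular, $1+g(s)=O(1)$.

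*Step 4: $H_N$ is $t$-full for large $N$.* At $z=t$, the numbers $D_\ell$ of the arms tend to a positive limit, so $g$ is of exact order $N^2$. The numbers $b_\ell$ equal $b+O(\varepsilon^N)$, for constants $b>0$ and $0<\varepsilon<1$. Thus $u=g\,(b+O(\varepsilon^N))$, and (6) gives
$$b_\ell-h=\frac b{1+g}+O(\varepsilon^N).$$
It follows that $0<y_0\le1/\xi$ in every arm when $N$ is large. With $y_0$ and $y_{\ell+1}=0$ fixed, the map
$$(y_k)_{k=1}^{\ell}\mapsto\big((1-y_{k-1}-y_{k+1})/\xi\big)_{k=1}^{\ell}$$
is a contraction in the maximum norm, since $\xi(t)>2$. It sends $[0,1/\xi]^\ell$ into $]0,1/\xi]^\ell$. Its fixed point is the solution of (5), which is therefore positive. So $H_N\in\mathcal F_t$.

*Step 5: the estimate.* At every conjugate, the first term of (7) is $O(N^3)$ and $u=O(N^2)$. For $i\ne j$, the number $|1+g(t_i)|$ is of exact order $N^2$. This follows from (8) if $t_i<2$, and from step 1 if $t_i>2$. Therefore
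$$\Lambda_c(H_N)=-\frac{c_js\,u(s)^2}{1+g(s)}+O(N^3).$$
Here $u(s)=N^2(u_j(\bar m)+o(1))$, while $c_js/(1+g(s))$ is positive and bounded away from zero. The first term is thus at most $-\delta N^4$ for some $\delta>0$, and $\Lambda_c(H_N)<0$ for large $N$. ■

Line graphs have no eigenvalue below $-2$, so the conjugates greater than 2 require other graphs.

THEOREM 4.2. *Let $2<s<t$. Then $s$ is adjustable under either of the following conditions.*

*a) Some tree has adjacency spectral radius in $]s-1,t-1[$.*

*b) Some tree has Laplacian spectral radius in $]s(s-1),t(t-1)[$.*

Proof. Fix $c$ with $\sum_ic_i=0$ and $c_j\ne0$.

*Step 1: the graphs.* To a forest $F$ we assign a graph $H$, a nonnegative symmetric integer matrix $M_F$ and an integer $n_F$. We also fix three functions $q,\psi,R$ of $z$.

- In case a), let $H=\bar F$, $M_F=A_F$ and $n_F=0$. Put $q=z-1$, $\psi=1$ and $R=z$.

- In case b), let $H$ be the split graph with stable set $V(F)$ and clique $E(F)$, each edge of $F$ being also adjacent to its two ends. Let $M_F=B^TB$, where $B$ is the vertex-edge incidence matrix of $F$, and let $n_F=|V(F)|$. Put $q=z(z-1)$, $\psi=z$ and $R=(z-2)^2/z$.

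In case b), the spectral radius $\rho(M_F)$ is the Laplacian spectral radius of $F$, because $BB^T$ is similar to the Laplacian matrix of the bipartite graph $F$. So in both cases the hypothesis provides a tree with $q(s)<\rho(M_F)<q(t)$.

Let $F$ be any forest with $\rho(M_F)<q(t)$. Put $y=(qI-M_F)^{-1}\hat e$ and $g_F=\hat e^Ty$. The function $g_F$ is additive over components, and the Neumann series shows that $y>0$ at $z=t$.

In case a), $zI+A_H=J+qI-M_F$, and the solution of $(zI+A_H)x=\hat e$ is $x=y/(1+g_F)$. In case b), the Schur complement of the block $zI$ indexed by $V(F)$ is $J+(qI-M_F)/z$, and the solution is
$$x_E=\frac{(z-2)\,y}{1+zg_F},\qquad x_V=\frac{\hat e-Bx_E}z .$$
At $z=t$ we have $x_E>0$ and $\hat e^Tx_E<1$, whence $x_V>0$. So in both cases $H$ is perfect and $t$-full, and
$$W_H=n_F+R-\frac R{1+\psi\,g_F}.\tag{9}$$

*Step 2: a tree with $g_F(s)<0$.* Let $F_3$ be a tree of least order such that $q(s)<\rho(M_{F_3})<q(t)$. Deleting a row and the corresponding column of $M_{F_3}$ leaves the matrix of a forest with smaller components. By minimality, its spectral radius is at most $q(s)$. Equality is impossible, since $q(t)$ would then be an eigenvalue too.

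Thus $Z=q(s)I-M_{F_3}$ has a negative eigenvalue, while all its proper principal submatrices are positive definite. By interlacing, $\det Z<0$.

Such matrices have nonpositive inverses (Fan, 1966), and we recall why. Let $Z_k$ be $Z$ without row and column $k$, and let $v=Z^{-1}\hat e_k$. Then $v_k=\det Z_k/\det Z<0$. The remaining components of $v$ form the vector $v_kZ_k^{-1}\nu$, where $\nu\ge0$ is column $k$ of $M_{F_3}$ without its $k$-th entry. Since $Z_k^{-1}\ge0$ by the Neumann series, $v\le0$. Summing over $k$ gives $g_{F_3}(s)<0$.

*Step 3: mixing three trees.* Let $(F_1,F_2,r)$ be $(K_1,K_2,0)$ in case a) and $(K_2,P_3,2)$ in case b). Since $q(s)>r=\rho(M_{F_1})$, the tree $F_3$ contains $F_2$. So all three trees satisfy $\rho(M_F)<q(t)$, and
$$g_{F_1}=\frac1{q-r},\qquad g_{F_2}=\frac2{q-r-1}.$$
For the forest with $m_k$ copies of $F_k$, the value $g_F(t_i)$ is the linear form $g_i(m)=\sum_km_kg_{F_k}(t_i)$.

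Let $\mathcal I=\{i:q(t_i)=q(s)\}$. For $i\in\mathcal I$ we have $g_i=g_j$. For $i\notin\mathcal I$ the form $g_i$ is not a multiple of $g_j$, because $g_{F_1}/g_{F_2}$ is an injective function of $q$. Since $g_{F_1}(s)>0>g_{F_3}(s)$, there is a positive vector $\bar m$ with $g_j(\bar m)=0$ and $g_i(\bar m)\ne0$ for all $i\notin\mathcal I$.

Consider the function of a real variable
$$\Phi(\eta)=\sum_{i=1}^dc_iR(t_i)-\sum_{i\in\mathcal I}\frac{c_iR(t_i)}{1+\psi(t_i)\eta}.$$
The numbers $\psi(t_i)$, for $i\in\mathcal I$, are distinct (in case a), $\mathcal I=\{j\}$). Also $c_jR(s)\ne0$. So $\Phi$ has a simple pole at $-1/\psi(s)$, and is finite and negative on some open interval.

The number $q(s)$ is irrational, because it differs from its conjugate $q(t)$. Hence $g_{F_1}(s)/g_{F_2}(s)$ is irrational and $g_j(\mathbb Z^3)$ is dense in $\mathbb R$. Choose $m^0\in\mathbb Z^3$ with $\Phi(g_j(m^0))<0$.

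By Dirichlet's theorem, along a sequence $N\to\infty$ there are integer vectors $v^N$ with $v^N-N\bar m\to0$. The vectors $m=m^0+v^N$ are eventually positive. They satisfy $g_j(m)\to g_j(m^0)$, and $|g_i(m)|\to\infty$ for $i\notin\mathcal I$. For large $N$ the corresponding graphs $H$ belong to $\mathcal F_t$. The term $n_F$ of (9) does not contribute to $\Lambda_c(H)$, since $\sum_ic_i=0$. Therefore $\Lambda_c(H)\to\Phi(g_j(m^0))<0$. ■

By the theorem of (Shearer, 1989), whose graphs are caterpillars, the adjacency spectral radii of trees are dense in $[\sqrt{2+\sqrt5},+\infty[$. We can now prove the main result.

THEOREM 4.3. *For a real number $t>1+\sqrt{2+\sqrt5}$, the following are equivalent.*

*a) $t$ is the exactness threshold of a graph;*

*b) $t$ is the exactness threshold of a perfect graph with a unique maximum stable set;*

*c) $t$ is algebraic, all its conjugates are real, and $t$ is the largest of them.*

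*The same equivalence holds for every algebraic number $t>2$ with no conjugate in $]2,t[$.*

Proof. Clearly b) implies a), and a) implies c) by theorem 2.2. Assume c). If $t$ is rational, then b) follows from theorem 3.2. Otherwise, the conjugates less than 2 are adjustable by theorem 4.1. If there is a conjugate $s\in\,]2,t[$, then by hypothesis $t-1>\sqrt{2+\sqrt5}$. Shearer's theorem then gives a tree with spectral radius in $]s-1,t-1[$, and $s$ is adjustable by theorem 4.2-a). Now theorem 3.3 yields b). ■

The recent preprint (arXiv:2612.42306) proves that every real number not less than a constant $h_L=4.38297\ldots$ is a limit of Laplacian spectral radii of trees. The next corollary is our only result which depends on it.

COROLLARY 4.1. *The equivalence of theorem 4.3 holds for every $t>\frac12(1+\sqrt{1+4h_L})=2.652\ldots$.*

Proof. The hypothesis means that $t(t-1)>h_L$. So every conjugate in $]2,t[$ satisfies the condition of theorem 4.2-b), and the previous proof applies. ■

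## 5. Conclusions and Open Problems

The exactness threshold is an integer for graphs with convex-QP stability number. For general graphs, the only restriction on its large values is that they be totally real and exceed their other conjugates, and all these values are attained by perfect graphs.

The thresholds are now completely described below $(1+\sqrt5)/2$, by theorem 3.2 and the equality $\tau^*(K_2)=1$, and above $2.652\ldots$, by corollary 4.1. Between these two numbers the description is only partial. There, theorem 2.2 gives necessary conditions, while theorems 3.2, 3.3, 4.1 and 4.2 give sufficient ones.

Let $t_0$ be the least constant such that every dominant number greater than $t_0$ is a threshold. Corollaries 2.1 and 4.1 give
$$2.0198\ldots\le t_0\le2.652\ldots,$$
and the value of $t_0$ is an open problem. Our graphs are joins, so it would also be interesting to determine the thresholds of claw-free graphs and of bipartite graphs.
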